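# Stability of Sequential Monte Carlo in High Dimensions with Dependent Targets and Full-Dimensional Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beskos, Crisan and Jasra showed that a sequential Monte Carlo (SMC) sampler with a fixed number $N$ of particles is stable as the dimension $d$ grows, provided that the target and the Markov kernels both factorize over the coordinates. We remove both product assumptions. For arbitrary bridging distributions, a moment bound and a weak spectral gap $\gamma$ give a quantitative log-normal approximation of the weights. For tempering, order $d/\gamma$ steps suffice. We obtain the limit of the effective sample size (ESS) and the exact limiting mean square error for all bounded functions. On a class of dependent targets, order $d^2$ random-walk Metropolis steps are shown to be necessary and sufficient. On i.i.d. targets we prove the conjectured stability of the full-dimensional random-walk and Langevin samplers, at costs $Nd^3$ and $Nd^{7/3}$. We compute the limiting variance, which differs from the conjectured one.

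## 1 Introduction

SMC samplers [10] move weighted particles through a sequence of distributions that ends at the one of interest. Without resampling they reduce to annealed importance sampling [19]. A basic question is how long the sequence must be to keep the weights from degenerating in high dimensions.

Beskos, Crisan and Jasra [5] answered it for i.i.d. targets and kernels that update the coordinates independently. With $d$ temperatures and $N$ fixed, their Theorem 3.2 shows that the ESS converges in law to
$$\varepsilon_N=\frac{(\sum_{i=1}^Ne^{\xi_i})^2}{\sum_{i=1}^Ne^{2\xi_i}},\qquad \xi_i\overset{\rm i.i.d.}{\sim}\mathcal N(-\sigma_\star^2/2,\sigma_\star^2).\tag{1}$$
The proof, like that of the sequel [6], sums independent contributions of the coordinates. A single accept/reject step in $\mathbb R^d$ destroys this independence. The cases of random-walk Metropolis (RWM), the Metropolis-adjusted Langevin algorithm (MALA) and dependent targets are left as conjectures in [5, Sections 6.2–6.3].

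Later work treats dependent targets in other regimes. Andrieu, Ridgway and Whiteley [2] prove a central limit theorem for strongly log-concave Langevin diffusions run for a sufficiently high power of $d$. Guo, Tao and Chen [12] bound the complexity of Langevin annealing. The finite-sample bounds of [17, 15] use a number of samples per temperature that grows with the problem. Under a spectral gap, Le Fay, Chopin and Vihola [15] estimate the normalizing constant in $\tilde O(d^{3/2}/\gamma)$ steps. They reach $\tilde O(d)$ mixing times under a pointwise mixing condition.

The closest work is that of Patel, Campbell and Bouchard-Côté [20]. They prove asymptotic normality of the log-weight as the number of steps grows with $d$ fixed. They bound the asymptotic variance by $O(d^2)$ for RWM on strongly log-concave targets. That limit does not describe the algorithm when the number of steps is itself of order $d^2$, which is the regime of (1).

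### 1.1 Contribution of the Article

- We prove (1) on arbitrary state spaces, without product structure, drift conditions, reversibility or continuity of the kernels in the temperature (Theorems 3.1 and 3.2). For tempering, order $d/\gamma$ steps suffice, with no logarithmic factor.
- We find the exact limiting mean square error, uniformly over bounded functions of all coordinates (Theorem 3.3). The limit theory extends to resampling (Theorem 4.1).
- For RWM on smooth dependent targets with a Cheeger inequality, order $d^2$ steps are necessary and sufficient (Theorem 5.1).
- For i.i.d. targets we settle the RWM and MALA conjectures of [5], both for iterated kernels and for one step per temperature (Theorem 5.2). Stability holds as predicted. The predicted variance is wrong, even for Gaussian targets.

### 1.2 Structure of the Article

Section 2 describes the algorithm and our conditions. Sections 3 and 4 treat it without and with resampling. Section 5 covers RWM and MALA, and Section 6 discusses the scope of the results. The longer proofs are in the Appendix.

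### 1.3 Notation

We write $\|f\|_n$ for the norm of $L^2(\Pi_n)$ and $[f]_n=\|f-\Pi_nf\|_n$ for the standard deviation. Functions may be complex. The standard normal distribution function is $\Phi$. The constants $M<\infty$ and $c_0>0$ may change between appearances, and never depend on $d$.

## 2 Sequential Monte Carlo

Let $\Pi_0,\dots,\Pi_T$ be mutually absolutely continuous probability measures, and let $K_n$ be a $\Pi_n$-invariant Markov kernel. Put
$$G_n=\frac{d\Pi_{n+1}}{d\Pi_n},\qquad u_n=G_n-1 .$$
The algorithm draws $N$ particles independently from $\Pi_0$ and gives each weight one. At step $n$ it multiplies the weight $w^i$ by $G_{n-1}(X^i_{n-1})$, and then draws $X^i_n\sim K_n(X^i_{n-1},\cdot)$. It may then resample and reset the weights. The ESS is $(\sum_iw^i)^2/\sum_i(w^i)^2$.

Without resampling, the particles are independent copies of one chain, with final weight
$$W=\prod_{n=0}^{T-1}G_n(X_n),\qquad \mathbb E[Wf(X_T)]=\Pi_Tf .$$
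Thus $N^{-1}\sum_iW^i$ is the usual estimate of the normalizing constant divided by its true value.

### 2.1 Framework

All objects may depend on $d$. Our examples use *tempering*:
$$\Pi_s\propto e^{sU(x)}dx\ \text{ on }\mathbb R^d,\qquad s_n=\phi_0+n\epsilon,\qquad\epsilon=(1-\phi_0)/T,$$
where $\phi_0\in(0,1)$ is fixed and $\Pi_n$ stands for $\Pi_{s_n}$.

### 2.2 Conditions

Fix $p\in(2,4]$ and let $\nu=1-2/p$. For $\theta>0$ and $\gamma\in(0,1]$, set
$$\eta=\theta/\gamma,\qquad\Sigma=T\theta^2/\gamma .$$

**(A1)** *Small increments.* For all $n$, $\|u_n\|_{L^p(\Pi_n)}\le\theta$.

**(A2)** *Weak spectral gap.* There is $\beta\le\theta\eta^\nu$ such that, for all $n$ and all bounded $f$,
$$[K_nf]_n\le(1-\gamma)[f]_n+\beta\|f\|_\infty .$$

**(A3)** *High-dimensional regime.* (A1–A2) hold for all large $d$ with the same $p$. As $d\to\infty$, $\eta\to0$ and $\Sigma$ stays bounded.

When $\beta=0$, (A2) is an ordinary $L^2$ gap. Allowing $\beta>0$ admits kernels such as MALA that get stuck on sets of small probability. For tempering one typically has $\theta\asymp\sqrt d/T$ (Lemma C.1). The choice $T\asymp d/\gamma$ then gives $\Sigma\asymp1$ and $\eta\asymp d^{-1/2}$.

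## 3 The Algorithm Without Resampling

### 3.1 Strategy of the Proof

As in [5], we use a Poisson equation, here the inhomogeneous equation $F_n=K_n(u_n+F_{n+1})$ modulo constants. For real functions $F=(F_1,\dots,F_T)$ define
$$\sigma^2(F)=\sum_{n=0}^{T-1}\Pi_n(u_n^2+2u_nF_{n+1}),\qquad\delta(F)=\eta\sum_{n=1}^{T-1}\big[K_n(u_n+F_{n+1})-F_n\big]_n .$$

The difficulty is that each kernel contracts a different norm, and these norms are not equivalent. For bounded functions, however, passing from one norm to the next costs little. We therefore work with characteristic functions and with a clipped solution of the equation. Let $\chi(y)=\max(-1,\min(y,1))$, and set
$$F_T^*=0,\qquad F_n^*=K_n\chi\big(u_n+F^*_{n+1}-\Pi_{n+1}F^*_{n+1}\big),\qquad\sigma^2=\sigma^2(F^*).$$

### 3.2 Results and Remarks for ESS

**Theorem 3.1.** *Assume (A1–A2), $\eta\le1/14$ and $\Sigma\le B$.*

*(i) We have $\sigma^2\le(2+M(p)\eta^\nu)\Sigma$. For every $t\in\mathbb R$ and every $|\varphi|\le1$,*
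$$\Big|\mathbb E\big[W^{it}\varphi(X_T)\big]-e^{-\sigma^2(t^2+it)/2}\,\Pi_T\varphi\Big|\le M(p,B,t)\,\eta^\nu .$$

*(ii) If $|F_n|\le B$ and $[F_n]_n\le B\eta$ for all $n$, then*
$$|\sigma^2(F)-\sigma^2|\le2\delta(F)+M(p,B)\,\eta^\nu .$$

The proof is in Appendix B. Part (ii) allows $\sigma^2$ to be computed from any bounded approximate solution.

Under (A3), $\sigma^2$ is bounded (Lemma A.2), so it converges along subsequences. Its limit points are nonnegative, because characteristic functions have modulus at most one.

**Theorem 3.2.** *Assume (A3) and $\sigma^2\to\sigma_\star^2$. Then $\log W\Rightarrow\mathcal N(-\sigma_\star^2/2,\sigma_\star^2)$. For fixed $N$, with the notation of (1),*
$$\mathrm{ESS}\Rightarrow\varepsilon_N,\qquad\mathbb E[\mathrm{ESS}]\to\mathbb E[\varepsilon_N],\qquad\frac1N\sum_iW^i\Rightarrow\frac1N\sum_ie^{\xi_i}.$$

*Proof.* Apply Theorem 3.1(i) with $\varphi=1$ and Lévy's continuity theorem. The particles are independent, and the ESS is a bounded continuous function of their log-weights. ∎

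**Remark 3.1.** When $K_n(x,\cdot)=\Pi_n$, the first claim is the classical log-normal limit of likelihood ratios due to Le Cam. In general, $\sigma^2$ is a discrete form of the friction integral of Sivak and Crooks [24].

### 3.3 Monte Carlo Error

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, uniformly over real $\varphi$ with $|\varphi|\le1$,*
$$\mathbb E\bigg[\Big(\frac{\sum_iW^i\varphi(X^i_T)}{\sum_iW^i}-\Pi_T\varphi\Big)^2\bigg]=\mathrm{Var}_{\Pi_T}(\varphi)\,\mathbb E[1/\varepsilon_N]+o(1).$$
*Moreover, $\mathbb E[1/\varepsilon_N]\le8e^{\sigma_\star^2}/N$.*

*Proof.* Take any sequence $\varphi_d$, and pass to a subsequence along which its law under $\Pi_T$ converges to some $\mu$. Apply Theorem 3.1(i) to $e^{it'\varphi_d}$. It shows that $(\log W,\varphi_d(X_T))$ converges to a pair of independent variables, the second with law $\mu$. The squared error is bounded and continuous, so its mean tends to $\mathrm{Var}(\mu)\,\mathbb E[1/\varepsilon_N]$.

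For the last claim, use
$$1/\varepsilon_N\le4N^{-2}\sum_ie^{2\xi_i}+\mathbb I\Big\{N^{-1}\sum_ie^{\xi_i}<\tfrac12\Big\}$$
and Chebyshev's inequality. ∎

An ordinary gap also gives a bound with explicit constants. Its proof uses the square-root transformation familiar from simulated annealing (see e.g. [25]).

**Proposition 3.1.** *Assume (A2) with $\beta=0$, and $\|G_n^{1/2}-1\|_n\le\theta$ for all $n$. Then $\mathbb E\sqrt W\ge1-\Sigma$. For $r\in(0,1]$,*
$$\mathbb P(|W-1|>r)\le12\Sigma/r^2 .$$
*For tempering, the right side may be taken to be $3\sup_{s\in[\phi_0,1]}\mathrm{Var}_{\Pi_s}(U)/(T\gamma r^2)$.*

So when $\mathrm{Var}_{\Pi_s}(U)=O(d)$, a single particle estimates the normalizing constant to relative accuracy $r$ in $O(d/(\gamma r^2))$ steps.

## 4 Incorporating Resampling

Fix $k$ and deterministic times $0=n_0<\dots<n_k=T$. Allow resampling only at $n_1,\dots,n_{k-1}$, by any rule that depends on the past. Let $W^i_j$ be the factor that the weight of particle $i$ acquires between $n_{j-1}$ and $n_j$.

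**Theorem 4.1.** *Assume (A3), and that the quantity $\sigma^2$ computed for the $j$th block tends to $\sigma_j^2>0$ for each $j$. For fixed $N\ge2$, the variables $\log W^i_j$ converge jointly to independent $\mathcal N(-\sigma_j^2/2,\sigma_j^2)$ variables.*

*Suppose further that resampling occurs when the ESS is below a fixed threshold. Then the resampling decisions and the final ESS converge in law. The expansion of Theorem 3.3 holds with $\varepsilon_N$ replaced by the limit of the final ESS.*

The proof is in Appendix B. Unlike [5, Theorem 4.3], this result needs no randomization of the threshold.

## 5 Examples with Full-Dimensional Kernels

We use tempering with $K_n=P_{s_n}^m$. Here $P_s$ is the Metropolis–Hastings kernel for $\Pi_s$ with one of two proposals, where $\xi\sim\mathcal N(0,I_d)$:
$$\text{RWM }(\kappa=1):\ y=x+\sqrt h\,\xi;\qquad\text{MALA }(\kappa=3):\ y=x+\tfrac h2s\nabla U(x)+\sqrt h\,\xi .$$
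We take the usual scaling $h=l^2d^{-1/\kappa}$ [21, 23], with any fixed $l>0$. Each particle makes $Tm$ moves.

A measure $\Pi$ has *Cheeger constant at least $\iota$* if $\iota\inf_{z\in\mathbb R}\Pi|f-z|\le\Pi|\nabla f|$ for all real Lipschitz $f$. This implies the Poincaré inequality $\mathrm{Var}_\Pi f\le4\iota^{-2}\Pi|\nabla f|^2$.

### 5.1 Dependent Targets

**(B)** $U$ is $C^2$ with $\|\nabla^2U\|\le L$. For $s\in[\phi_0/2,2]$, $\Pi_s$ exists and has Cheeger constant at least $\iota>0$. Both constants are independent of $d$.

Strongly log-concave measures have dimension-free Cheeger constants [3], and bounded perturbations of $U$ preserve this property. After whitening, the Gaussian-reference targets of [5, Section 6.3] have $U(x)=-|x|^2/2-\Psi_d(C_d^{1/2}x)$. They satisfy (B) whenever $\Psi$ has a bounded Hessian and is the sum of a convex function and a bounded function.

**Theorem 5.1.** *Assume (B) and use RWM.*

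*(i) If $1\le m\le d$ and $Tm/d^2\to c\in(0,\infty)$, then (A3) holds. Every limit point $\sigma_\star^2$ of $\sigma^2$ satisfies*
$$4\log\big(1+1/(Mc)\big)\le\sigma_\star^2\le M/c,\qquad M=M(L,\iota,l,\phi_0).$$

*(ii) If $Tm=o(d^2)$, then $W\to0$ in probability. This holds for every increasing schedule from $\phi_0$ to $1$ and every deterministic choice of Gaussian proposal covariances.*

### 5.2 I.I.D. Targets

**(C)** $U(x)=\sum_jg(x_j)$, where $g$ is smooth, each derivative of $g$ has at most polynomial growth, and $\limsup_{|x|\to\infty}\mathrm{sgn}(x)g'(x)<0$.

Write $V=sg$, $\pi_s\propto e^V$ and $\bar g=g-\pi_sg$. Define
$$\begin{aligned}&\text{RWM:}&&v=V',&&\rho^2=l^2\pi_s(v^2),\\&\text{MALA:}&&v=-\tfrac14(V'''+V'V''),&&\rho^2=l^6\pi_s\big(v^2+V'''^2/24\big).\end{aligned}$$
In both cases $\rho>0$, since otherwise $V'$ would be constant. Put
$$w=v'+V'v,\qquad a=2\Phi(-\rho/2),\qquad b=\Phi'(\rho/2)/\rho-a/4,$$
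and
$$A_sf=-\frac{l^2}2\Big\{a\,(f''+V'f')+b\,l^{2\kappa}\,\pi_s(fw)\,w\Big\}.\tag{2}$$
We show in Appendix D that $A_s$ is self-adjoint on $L^2(\pi_s)$, with a spectral gap that is uniform in $s$.

**Theorem 5.2.** *Assume (C) and use RWM or MALA. Let $m/d^{1/\kappa}\to\tau\in[0,\infty)$ and $Tm/d^{1+1/\kappa}\to c\in(0,\infty)$. Then (A3) holds, and*
$$\sigma^2\to\sigma_\star^2=\frac{1-\phi_0}c\int_{\phi_0}^1\big\langle\bar g,\ \tau\coth(\tau A_s/2)\,\bar g\big\rangle_{\pi_s}ds\in(0,\infty).\tag{3}$$
*For $\tau=0$, the operator in (3) is read as $2A_s^{-1}$.*

A move costs $O(d)$ operations. The total cost is therefore $O(Nd^3)$ for RWM and $O(Nd^{7/3})$ for MALA.

**Remark 5.1.** It is conjectured in [5] that the variance is that of independent Langevin diffusions. This amounts to deleting the rank-one term in (2). Take $g=-x^2/2$. For both algorithms, $\bar g$ is an eigenfunction of $A_s$ with eigenvalue $l^2s(a-b\rho^2)$, whereas the diffusion gives $l^2sa$. Since $b>0$, the true variance is strictly larger.

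The extra term arises because the coordinates share one acceptance decision. For RWM, this feedback is visible in the transient limits of [9, 14]. The Gaussian eigenvalue above is the linearization of the radial equation in [9].

**Remark 5.2.** The function $\tau\coth(\tau\lambda/2)$ increases strictly with $\tau$. At equal cost, adding temperatures is thus better than iterating the kernel, which answers a question in [5]. The analogue for fixed $d$ is in [20].

## 6 Discussion and Extensions

The general theorems reduce stability to estimates on the individual pairs $(\Pi_n,K_n)$. Any available spectral gap, on a continuous or discrete space, can be inserted in (A2). For product kernels whose factors have a uniform gap, we recover the order $T\asymp d$. The drift conditions of [5] give such a gap for reversible factors [22], but need not do so for nonreversible ones.

Some questions remain open. Under (B), $\sigma^2$ need not converge without passing to a subsequence. Theorem 5.1(ii) shows collapse of the normalizing constant estimate, and makes no claim about the ESS. Our MALA result is for i.i.d. targets, and our resampling result allows only finitely many candidate times.

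## Appendix A. Technical Results

Assume (A1–A2) and $\eta\le1/14$. Note that $\beta\le\theta\le\eta$. Hölder's inequality gives, for bounded $f$,
$$\|u_nf\|_n\le\theta\|f\|_n^\nu\|f\|_\infty^{1-\nu}.\tag{4}$$
If nonnegative numbers satisfy $x_n\le(1-\gamma)x_{n+1}+y_n$ for $1\le n<T$, then summing gives
$$\gamma\sum_{n=1}^Tx_n\le x_T+\sum_{n=1}^{T-1}y_n .\tag{5}$$

**Lemma A.1.** *Let $|f|\le B$ with $B\ge1$. Put $\bar f=f-\Pi_{n+1}f$ and $y=[f]_{n+1}+\theta$. Then*
$$\|\bar f\|_n\le[f]_{n+1}+2B\theta,\qquad\|u_n\bar f\|_n\le2B\theta y^\nu,\qquad[f]_n\le[f]_{n+1}+2B\theta y^\nu .$$

*Proof.* We have $\|\bar f\|_n^2-\|\bar f\|_{n+1}^2=-\Pi_n(u_n|\bar f|^2)\le\|u_n\bar f\|_n\|\bar f\|_n$. Hence
$$\|\bar f\|_n\le[f]_{n+1}+\|u_n\bar f\|_n.$$
The first claim follows from $|\bar f|\le2B$. The second follows from the first and (4). Inserting the second in the display gives the third. ∎

Write $\Delta_n^*=[K_n(u_n+F^*_{n+1})-F_n^*]_n$ and $q_n=\Pi_n(u_n^2+2u_nF^*_{n+1})$.

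**Lemma A.2.** *We have $|F_n^*|\le1$, $[F_n^*]_n\le4\eta$, $\Delta_n^*\le M\theta\eta^\nu$ and $|q_n|\le13\theta\eta$. Also $\sigma^2\le(2+M\eta^\nu)\Sigma$. Here $M=M(p)$.*

*Proof.* Let $c_n=\Pi_nF_n^*$ and $H_n=u_n+F^*_{n+1}-c_{n+1}$. Since $\chi$ is 1-Lipschitz, (A2) gives
$$[F_n^*]_n\le(1-\gamma)\big(\theta+[F^*_{n+1}]_n\big)+\beta.\tag{6}$$
By Lemma A.1, this is at most $(1-\gamma)[F^*_{n+1}]_{n+1}+4\theta$. So $[F_n^*]_n\le4\eta$, and then $\|H_n\|_n\le7\eta$ and $|q_n|\le13\theta\eta$.

As $|F^*_{n+1}|\le1$, we have $|H_n-\chi(H_n)|\le(|u_n|+|c_{n+1}|)\mathbb I\{|H_n|>1\}$. Chebyshev's inequality and (4) yield
$$\Delta_n^*\le\|H_n-\chi(H_n)\|_n\le\theta(7\eta)^\nu+7\eta|c_{n+1}|.$$
Also $c_n=\Pi_n\chi(H_n)$ and $|\Pi_nH_n|=|\Pi_n(u_nF^*_{n+1})|\le\theta$. Therefore $|c_n|\le2\theta+|c_{n+1}|/2$, and so $|c_n|\le4\theta$. This gives the bound on $\Delta_n^*$.

Finally, use the third bound of Lemma A.1 in (6). It gives $[F_n^*]_n\le(1-\gamma)\eta+M\eta^{1+\nu}$, and hence $q_n\le(2+M\eta^\nu)\theta\eta$. Sum over $n$ and use $T\theta\eta=\Sigma$. ∎

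## Appendix B. Proofs for Sections 3 and 4

**Proof of Theorem 3.1(i).** Put $z=it$ and
$$\psi_T=K_T\varphi,\qquad\psi_n=K_n(G_n^z\psi_{n+1})\quad(1\le n<T).$$
Let $\alpha_n=\Pi_n\psi_n$ for $n\ge1$, and $\alpha_0=\Pi_0(G_0^z\psi_1)$. Then $|\psi_n|\le1$, $\alpha_T=\Pi_T\varphi$ and $\alpha_0=\mathbb E[W^z\varphi(X_T)]$.

For $u>-1$ and $G=1+u$, treating $|u|\le1/2$ and $|u|>1/2$ separately gives
$$|G^z-1|\le M|u|,\qquad|G^z-1-zu|\le M|u|^{1+\nu},\qquad\Big|G^z-1-zu-\tfrac{z(z-1)}2u^2\Big|\le M|u|^{2+\nu}.\tag{7}$$
These bounds can be combined with (A1), because $2(1+\nu)\le p$.

*Step 1: $\psi_n$ is nearly constant.* By (A2), (7) and Lemma A.1, $[\psi_n]_n\le(1-\gamma)[\psi_{n+1}]_{n+1}+M\theta$. Hence
$$[\psi_n]_n\le M\omega_n,\qquad\omega_n:=\eta+(1-\gamma)^{T-n}.\tag{8}$$
Summing geometric series gives
$$\eta\theta\sum_n\omega_n^\nu+\theta^{1+\nu}\sum_n\omega_n\le M\eta^\nu .\tag{9}$$
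Also, $|\alpha_n-\alpha_{n+1}|=|\Pi_n((G_n^z-G_n)\psi_{n+1})|\le M\theta$.

*Step 2: the nonconstant part.* Let $e_n=\psi_n-z\alpha_nF_n^*$. Then $|e_n|\le M$ and $[e_n]_n\le M\omega_n$. With $\bar\psi=\psi_{n+1}-\alpha_{n+1}$, write
$$G_n^z\psi_{n+1}=\psi_{n+1}+z\alpha_{n+1}u_n+r_n,\qquad r_n=(G_n^z-1)\bar\psi+\alpha_{n+1}(G_n^z-1-zu_n).$$
By (7), (8) and Lemma A.1, $\|r_n\|_n\le M\theta\omega_{n+1}^\nu$. Now
$$e_n=K_ne_{n+1}+z\alpha_{n+1}\{K_n(u_n+F^*_{n+1})-F_n^*\}+K_nr_n+z(\alpha_{n+1}-\alpha_n)F_n^* .$$
Apply (A2) to the first term, and use Lemmas A.1 and A.2. We obtain
$$[e_n]_n\le(1-\gamma)[e_{n+1}]_{n+1}+M\theta\omega_{n+1}^\nu .$$
Then (5), (9) and Lemma A.1 give
$$\theta\sum_{n=0}^{T-1}[e_{n+1}]_n\le M\eta^\nu .\tag{10}$$

*Step 3: the constant part.* Since $\Pi_n(G_n\bar\psi)=0$,
$$\alpha_n=\alpha_{n+1}\Pi_n(G_n^z)+\Pi_n\big((G_n^z-G_n)\bar\psi\big).$$
Expand by (7), using $\Pi_nu_n=0$ and $\|\bar\psi\|_n\le M\omega_{n+1}$. Then substitute $\psi_{n+1}=z\alpha_{n+1}F^*_{n+1}+e_{n+1}$. This gives
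$$\alpha_n=\alpha_{n+1}\Big(1+\frac{z(z-1)}2q_n\Big)+O\big(\theta[e_{n+1}]_n+\theta^{1+\nu}\omega_{n+1}\big).$$
By (9) and (10), the errors sum to $O(\eta^\nu)$. By Lemma A.2, $\sum|q_n|\le13B$ and $\sum q_n^2\le M\eta^2$. We may therefore replace each factor by $e^{z(z-1)q_n/2}$, and all partial products are bounded. Iterating gives
$$\alpha_0=e^{z(z-1)\sigma^2/2}\alpha_T+O(\eta^\nu).$$
The bound on $\sigma^2$ is in Lemma A.2. ∎

**Proof of Theorem 3.1(ii).** Now let $e_n=F_n-F_n^*$, and let $\Delta_n=[K_n(u_n+F_{n+1})-F_n]_n$. By (A2) and Lemmas A.1 and A.2,
$$[e_n]_n\le(1-\gamma)[e_{n+1}]_{n+1}+\Delta_n+M\theta\eta^\nu .$$
Also $|\sigma^2(F)-\sigma^2|\le2\theta\sum_n[e_{n+1}]_n$. Apply Lemma A.1 and (5). ∎

**Proof of Proposition 3.1.** Use the recursion for $\psi_n$ with $z=1/2$ and $\varphi=1$. As $\beta=0$, (A2) extends to all of $L^2(\Pi_n)$.

The identity $\|G_n^{1/2}f\|_n=\|f\|_{n+1}$ gives $\|\psi_n\|_n\le1$. It also gives $[\psi_n]_n\le(1-\gamma)(\theta+[\psi_{n+1}]_{n+1})$, so $[\psi_n]_n\le(1-\gamma)\eta$. Consequently
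$$\alpha_n-\alpha_{n+1}=\alpha_{n+1}(\Pi_nG_n^{1/2}-1)+\Pi_n\big((1-G_n^{1/2})G_n^{1/2}\bar\psi\big)\ge-\tfrac12\theta^2-(1-\gamma)\theta\eta\ge-\theta\eta .$$
Thus $\mathbb E\sqrt W\ge1-\Sigma$, that is, $\mathbb E(\sqrt W-1)^2\le2\Sigma$. If $|W-1|>r$, then $|\sqrt W-1|>(\sqrt2-1)r$. Markov's inequality gives the tail bound.

For tempering, let $\Lambda(s)=\log\int e^{sU}$, so that $\Lambda''(s)=\mathrm{Var}_{\Pi_s}(U)$. Then $\Pi_nG_n^{1/2}\ge\exp(-\epsilon^2\sup\Lambda''/8)$. We may thus take $\theta^2=\epsilon^2\sup\Lambda''/4$. ∎

**Proof of Theorem 4.1.** Let $\mu_n$ be the law of $X_n$ without resampling. Theorem 3.1(i) with $t=0$ shows that $\mu_n-\Pi_n\to0$ in total variation, uniformly in $n$.

A resampled particle is one of the $N$ existing ones. By induction, the law of each particle after resampling at $n_j$ is at most $N^j\mu_{n_j}$. Sets of vanishing $\Pi_{n_j}$-measure therefore have vanishing probability.

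For one particle and $|\varphi|\le1$, consider
$$\Psi_j(x)=\mathbb E\big[W_j^{it}\varphi(X_{n_j})\mid X_{n_{j-1}}=x\big].$$
Its mean under $\Pi_{n_{j-1}}$ is given by Theorem 3.1(i), applied to the block. Since $\sigma_j^2>0$, Lemma A.2 forces $\gamma(n_j-n_{j-1})\ge c_0\eta^{-2}$. Then (7), (8) and Lemma A.1 give $[\Psi_j]_{n_{j-1}}\to0$.

Hence $\Psi_j$, evaluated at any particle, differs from its mean by a term that vanishes in probability. Given the past, the particles move independently through the block. Conditioning on successive blocks proves the joint convergence. Keeping $\varphi$ in the last block gives the asymptotic independence used for Theorem 3.3.

Finally, the ESS is a nonconstant analytic function of the log-weights, so its limit has no atoms. The continuous mapping theorem therefore applies to the threshold rule. ∎

## Appendix C. Verifying the Assumptions

**Lemma C.1.** *Suppose that $\mathrm{Var}_{\Pi_s}(U)\le Md$ on $[\phi_0/2,2]$ and that $\epsilon\sqrt d\to0$. Then, for large $d$,*
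$$\|u_n-\epsilon(U-\Pi_nU)\|_{L^4(\Pi_n)}\le M\epsilon^2d,$$
*and (A1) holds with $p=4$ and $\theta=M\epsilon\sqrt d$.*

*Proof.* Let $Y=(U-\Pi_nU)/\sqrt d$. The bound on $\Lambda''$ gives $\Pi_ne^{\pm Y}\le M$. Now use $G_n=e^{\epsilon\sqrt dY}/\Pi_ne^{\epsilon\sqrt dY}$ and $|e^y-1-y|\le y^2e^{|y|}$. ∎

The next lemma follows the conductance method of [16], used for RWM in [1].

**Lemma C.2.** *Let $\Pi$ have Cheeger constant at least $\iota$. Let $P$ be a Metropolis–Hastings kernel for $\Pi$ with proposal $\mathcal N(\mu(x),hI)$, $h\le1$, and log acceptance ratio $R$. Suppose that $\Pi(\mathcal G^c)\le\zeta$, that $\mu$ is 2-Lipschitz on $\mathcal G$, and that $\mathbb E[|R|\mid x]\le M_0$ on $\mathcal G$. Then, with $M=M(\iota,M_0)$,*
$$[P^mf]\le e^{-mh/M}[f]+\sqrt{m\zeta}\,\|f\|_\infty .$$

*Proof.* Take $x,x'\in\mathcal G$ with $|x-x'|\le r:=\sqrt h/4$. Their proposal laws are within $1/4$ in total variation. Each gives probability at least $3/4$ to $\{R\ge-4M_0\}$. So $P(x,\cdot)$ and $P(x',\cdot)$ are within $1-\varsigma$, where $\varsigma=e^{-4M_0}/4$. The same then holds for $P^2$.

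Let $Q(dx,dy)=\Pi(dx)P^2(x,dy)$, which is symmetric. For a set $D$, define
$$D_1=\{x\in D\cap\mathcal G:P^2(x,D^c)<\varsigma/2\},\qquad D_2=\{x\in D^c\cap\mathcal G:P^2(x,D)<\varsigma/2\},$$
and let $D_3$ be the complement of their union. The sets $D_1,D_2$ are at distance at least $r$. Cheeger's inequality for $1\wedge\mathrm{dist}(\cdot,D_1)/r$ gives
$$\Pi(D_3)\ge\iota r\min(\Pi D_1,\Pi D_2)\ge\iota r\{\min(\Pi D,\Pi D^c)-\Pi(D_3)\}.$$
Since $Q(D\times D^c)\ge\frac\varsigma4(\Pi(D_3)-\zeta)$, we get
$$Q(D\times D^c)\ge k\min(\Pi D,\Pi D^c)-\zeta/4,\qquad k=\frac{\varsigma\iota r}{4(1+\iota r)}\in\big[c_0\sqrt h,\tfrac1{16}\big].$$

Let $f$ be real with median zero, and put $\mathcal E=\frac12\int(f(x)-f(y))^2dQ=[f]^2-[Pf]^2$. Integrate the last inequality over the level sets of $f_+^2$ and $f_-^2$:
$$k\Pi(f^2)-\tfrac\zeta2\|f\|_\infty^2\le\tfrac12\int|f(x)-f(y)|\,(|f(x)|+|f(y)|)\,dQ\le\sqrt{2\mathcal E\,\Pi(f^2)}\le\tfrac k2\Pi(f^2)+\frac{\mathcal E}k .$$
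For general bounded $f$, apply this to the real and imaginary parts after subtracting medians. It gives $[Pf]^2\le(1-k^2/2)[f]^2+\zeta\|f\|_\infty^2$. Iterate $m$ times. ∎

We check below that, under (B) or (C), both lemmas apply uniformly in $s$, with $\zeta=O(d^{-q})$ for every $q$. In Theorems 5.1(i) and 5.2, $mh$ is bounded and $T\ge c_0d$. We may then take
$$\theta\asymp\sqrt d/T,\qquad\gamma\asymp mh,\qquad\eta\asymp d^{-1/2},\qquad\Sigma\le M\,d^{1+1/\kappa}/(Tm).\tag{11}$$
Also $\sqrt{m\zeta}\le\theta\eta^{1/2}$ for large $d$. This proves (A3).

### C.1 Condition (B)

Let $V=sU$. For integers $j\ge1$, integration by parts gives
$$\Pi_s|\nabla V|^{2j}\le sL(d+2j-2)\,\Pi_s|\nabla V|^{2j-2}.$$
The case $j=1$ and the Poincaré inequality give $\mathrm{Var}_{\Pi_s}(U)\le Md$. For $s\le1$, iterating up to $j=d$ shows that $\mathcal G=\{|\nabla V|^2\le6Ld\}$ has $\Pi_s(\mathcal G^c)\le2^{-d}$. On this set,
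$$\mathbb E[|R|\mid x]\le\sqrt h|\nabla V|+Lhd/2\le M.$$

### C.2 Condition (C)

The bound on $\mathrm{Var}_{\Pi_s}(U)$ is immediate. We use two results of Bobkov and Houdré [7]. On the line, the Cheeger constant is the infimum of the density divided by the smaller tail. For a product of identical factors, it is at least $1/(2\sqrt6)$ times that of one factor. Under (C), these give a lower bound uniform in $s$ and $d$.

The log acceptance ratio is $\sum_jR_j$. In one coordinate, $R_1=V(y)-V(x)$ for RWM. For MALA,
$$R_1=V(y)-V(x)-\tfrac12(y-x)\{V'(x)+V'(y)\}-\tfrac h8\{V'(y)^2-V'(x)^2\}.$$
We expand in $\sqrt h$, as in [21, 23]. All remainders below are bounded by the stated power of $h$ times a polynomial in $(x,\xi)$, uniformly in $s$. First,
$$R_1=h^{\kappa/2}C+O(h^{(\kappa+1)/2}),\qquad C=\begin{cases}v\xi&\text{(RWM)},\\v\xi-\frac1{12}V'''(\xi^3-3\xi)&\text{(MALA)}.\end{cases}\tag{12}$$
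This expansion may be differentiated in $\xi$. Note that $dh^\kappa=l^{2\kappa}$ and $\rho^2=l^{2\kappa}\mathbb E[C^2]$.

For MALA, the coefficient of $h^2$ in $R_1$ is
$$-\tfrac1{24}V''''\xi^4-\tfrac18\{V'^2V''+(V''^2+2V'V''')\xi^2\},$$
whose mean over $\xi$ is $w/2$.

Let $f\in C_c^\infty(\mathbb R)$ and $\Delta_j=f(y_j)-f(x_j)$, and write $\mathbb E_x$ for expectation given $x$. Conditional moments are even in $\sqrt h$, by the symmetry $\xi\mapsto-\xi$. For both algorithms, it follows that
$$\mathbb E_x[\Delta_1+\tfrac12\Delta_1R_1]=\tfrac h2(f''+V'f')+O(h^2),\qquad\mathbb E_x[R_1+\tfrac12R_1^2]=\tfrac12h^{(\kappa+1)/2}w+O(h^{(\kappa+3)/2}).\tag{13}$$
Individually, $\mathbb E_x\Delta_1=O(h)$, while $\mathbb E_xR_1$, $\mathbb E_xR_1^2$ and $\mathbb E_x\Delta_1R_1$ are $O(h^{(\kappa+1)/2})$. Since $\pi_s(w)=\pi_s(f''+V'f')=0$, averaging over $x\sim\pi_s$ gives
$$\mathbb ER_1=O(1/d),\qquad\mathbb E\Delta_1/\sqrt{hd}=O(1/d).\tag{14}$$

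Now $\mathbb E_x(\sum_jR_j)^2\le(\sum_j\mathbb E_xR_j)^2+\sum_j\mathbb E_xR_j^2$. Both sums on the right have bounded means. By the Marcinkiewicz–Zygmund inequality, their fluctuations are $O(\sqrt h)$ in every $L^q$. So, for a suitable $M_0$, the set
$$\mathcal G=\Big\{\mathbb E_x\big(\textstyle\sum_jR_j\big)^2\le M_0^2\Big\}\cap\Big\{\max_j|x_j|\le\log^2d\Big\}$$
has a complement of probability $O(d^{-q})$ for every $q$. On the cube in this definition, $h|V''|\le1$ for large $d$, so the proposal mean is 2-Lipschitz there.

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

Condition (A3) and the upper bound on $\sigma_\star^2$ follow from (11) and Theorem 3.1(i).

For the lower bounds we use the fact that a Metropolis move lowers $U$ by only $O(1)$, which also underlies [8]. By repeating temperatures, we may assume that $m=1$ and that $T$ is the total number of moves. Put $H=\mathbb E\sqrt W$. We claim that
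$$H\,(\Pi_TU-\Pi_0U)\le[U]_0+[U]_T+\frac4{e\phi_0}\sqrt{T(1-H^2)}.\tag{15}$$

Define
$$f_1=G_0^{-1/2},\quad f_{n+1}=G_n^{-1/2}K_nf_n;\qquad k_T=1,\quad k_{n-1}=G_{n-1}^{1/2}K_nk_n .$$
Let $Q_n(dx,dy)=\Pi_n(dx)K_n(x,dy)$. By reversibility, $(X_{n-1},X_n)$ has law $f_n(x)k_n(y)Q_n(dx,dy)$ under the measure $\sqrt W\,\mathbb P$. We also have
$$\|f_1\|_1=1,\qquad\|f_{n+1}\|_{n+1}=\|K_nf_n\|_n,\qquad\|k_{n-1}\|_{n-1}=\|K_nk_n\|_n .$$
In particular, all these norms are at most one. Moreover, $\|K_Tf_T\|_T\ge H$ and $\|k_0\|_0\ge H$.

Gaussian RWM is a positive operator [4, Lemma 3.1]. Hence $\mathcal E_n(f):=\langle f,(I-K_n)f\rangle_n\le\|f\|_n^2-\|K_nf\|_n^2$. Telescoping gives
$$\sum_n\mathcal E_n(f_n)\le1-H^2,\qquad\sum_n\mathcal E_n(k_n)\le1-H^2.$$

Let $\tilde U$ be a bounded truncation of $U$. By the symmetry of $Q_n$, the quantity $\mathbb E[\sqrt W(\tilde U(X_n)-\tilde U(X_{n-1}))]$ equals
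$$\int_{U(y)<U(x)}\Big\{f_n(x)\big(k_n(y)-k_n(x)\big)-k_n(x)\big(f_n(y)-f_n(x)\big)\Big\}\big(\tilde U(y)-\tilde U(x)\big)\,dQ_n .$$
For every $x$,
$$\int_{U(y)<U(x)}(U(y)-U(x))^2K_n(x,dy)\le\sup_{r>0}r^2e^{-\phi_0r}=\frac4{(e\phi_0)^2}.$$
By Cauchy–Schwarz, the previous integral is at most $\frac2{e\phi_0}(\mathcal E_n(f_n)^{1/2}+\mathcal E_n(k_n)^{1/2})$. At the two endpoints, Cauchy–Schwarz gives
$$\big|\mathbb E[\sqrt W(\tilde U(X_n)-\Pi_n\tilde U)]\big|\le[U]_n,\qquad n\in\{0,T\}.$$
Summing over $n$ and removing the truncation proves (15).

It remains to bound $\Pi_TU-\Pi_0U=\int_{\phi_0}^1\mathrm{Var}_{\Pi_s}(U)\,ds$ from below. For fixed $\bar x$, the function $Y=(x-\bar x)\cdot\nabla U$ satisfies $\Pi_sY=-d/s$. Differentiating in $s$ gives $\mathrm{Cov}_{\Pi_s}(U,Y)=d/s^2$. When $\bar x$ is the mean of $\Pi_s$, the Poincaré inequality gives
$$\mathrm{Var}_{\Pi_s}(Y)\le M\,\Pi_s\big(|\nabla U|^2+L^2|x-\bar x|^2\big)\le Md.$$
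Hence $\mathrm{Var}_{\Pi_s}(U)\ge c_0d$.

In the original notation, (15) now reads
$$H\le Md^{-1/2}+Md^{-1}\sqrt{Tm(1-H^2)}.$$
This proves (ii). In case (i), $\sqrt W$ is bounded in $L^2$, so $H\to e^{-\sigma_\star^2/8}$ along the subsequence. We obtain $e^{\sigma_\star^2/4}\ge1+1/(Mc)$. ∎

### D.2 The Limiting Operator

The operator $f\mapsto f''+V'f'$ is essentially self-adjoint on $C_c^\infty(\mathbb R)\subset L^2(\pi_s)$ [3, Section 3.2]. Since $A_s$ is a multiple of it plus a bounded symmetric operator, the same holds for $A_s$. Its closure annihilates constants.

The Mills ratio inequalities give $b>0$ and $a-b\rho^2>0$. Using $\pi_s(fw)=-\pi_s(f'v)$ and $l^{2\kappa}\pi_s(v^2)\le\rho^2$, we find
$$\langle f,A_sf\rangle=\tfrac{l^2}2\{a\pi_s(f'^2)-bl^{2\kappa}\pi_s(f'v)^2\}\ge\tfrac{l^2}2(a-b\rho^2)\,\pi_s(f'^2).$$
By the Poincaré inequality, $A_s\ge\lambda_0>0$ on centred functions, uniformly in $s\in[\phi_0,1]$.

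**Lemma D.1.** *Let $s_d\to s$, $P=P_{s_d}$ and $f\in C_c^\infty(\mathbb R)$. Under $\Pi_{s_d}$,*
$$\mathrm{Var}\Big(d^{1/\kappa}(I-P)\sum_jf(x_j)-\sum_j(A_sf)(x_j)\Big)=o(d).$$

*Proof.* Let $\mathsf a(r)=1\wedge e^r$, and put
$$S=(hd)^{-1/2}\sum_{j\ge2}\Delta_j,\qquad R=\sum_{j\ge2}R_j,\qquad H_k(r)=\mathbb E_x[S^k\mathsf a(r+R)]\quad(k=0,1).$$
Up to a term that does not involve $x_1$, the function $h^{-1}(P-I)\sum_jf(x_j)$ equals
$$\Theta=h^{-1}\mathbb E_x[\Delta_1H_0(R_1)]+\sqrt{d/h}\;\mathbb E_x[H_1(R_1)-H_1(0)].$$
By the Efron–Stein inequality and exchangeability, it suffices to show that
$$\mathbb E\big(l^2\Theta+A_sf(x_1)\big)^2\to0.\tag{16}$$

*Step 1: a conditional Gaussian limit.* By (14), $S$ and $R$ have bounded means. Their conditional means given $x$ differ from these by $O(\sqrt h)$ in $L^2$. By (12) and the law of large numbers, the conditional variances tend to $\pi_s(f'^2)$ and $\rho^2$. The conditional covariance tends to $\varkappa=l^\kappa\pi_s(f'v)$.

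Lyapunov's theorem gives a conditional Gaussian limit, in probability, along any subsequence on which the means converge. Exchanging $x$ and $y$ shows that $\mathbb E\phi(-S,-R)=\mathbb E[e^R\phi(S,R)]$ for continuous $\phi$ of compact support. This identity passes to the limit. It forces the limiting means to be $-\varkappa/2$ and $-\rho^2/2$, so the whole sequence converges.

Let $\bar H_k$ be the analogue of $H_k$ for the Gaussian limit. Since $\mathsf a(r)=e^{r/2}e^{-|r|/2}$, we have $\bar H_0(r)=e^{r/2}E(r)$ with $E$ even. Direct differentiation gives $E(0)=a$ and $E''(0)=-b$. Gaussian integration by parts gives $\bar H_1=\varkappa(\bar H_0'-\bar H_0/2)=\varkappa e^{r/2}E'$. Therefore
$$\bar H_0(0)=a,\qquad\bar H_0'(0)=a/2,\qquad\bar H_1'(0)=\bar H_1''(0)=-\varkappa b.\tag{17}$$

*Step 2: decay of characteristic functions.* As $\rho>0$, the derivative $\partial_\xi C$ is bounded away from zero on some compact rectangle $I\times I'$. By (12), for $x_j\in I$ and large $d$, the conditional law of $h^{-\kappa/2}R_j$ dominates $c_0$ times Lebesgue measure on an interval of length $c_0$. Hence, for all real $t$,
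$$|\mathbb E_xe^{itR_j}|\le1-c_0\min(t^2/d,1).$$

Split $\{2,\dots,d\}$ into two halves, and write $S=S'+S''$ accordingly. Let $\mathcal G'$ be the event that each half has at least $c_0d$ coordinates in $I$. Its complement has exponentially small probability. Since $|\Theta|$ is bounded by a power of $d$, we may ignore that complement in (16).

On $\mathcal G'$, bound the term containing $S'$ using the second half of the coordinates, and the term containing $S''$ using the first. This gives
$$|\mathbb E_x[S^ke^{itR}]|\le Ye^{-c_0\min(t^2,d)},\qquad Y=1+\mathbb E_x(|S'|+|S''|).\tag{18}$$
By (14) and the Marcinkiewicz–Zygmund inequality, $Y$ is bounded in every $L^q$.

*Step 3: expansion.* The Fourier transform of $\mathsf a'$ is $(1-it)^{-1}$. Write $\mathsf a=\mathsf a^\flat+\mathsf a^\sharp$, where
$$\mathsf a^\sharp(r)=\frac1{2\pi}\int_{|t|>\sqrt d}\frac{e^{itr}}{it(1-it)}\,dt,$$
and split $H_k$ in the same way. By (18), $\sup_r|H_k^\sharp(r)|\le Ye^{-c_0d}$, which is negligible in $\Theta$. For $j\ge1$,
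$$(H_k^\flat)^{(j)}(r)=\frac1{2\pi}\int_{|t|\le\sqrt d}\frac{(it)^{j-1}e^{itr}}{1-it}\,\mathbb E_x[S^ke^{itR}]\,dt .$$
For $j\le3$, these derivatives are bounded by $MY$, uniformly in $r$. Step 1, (18) and dominated convergence show that their values at zero converge in $L^4$, on $\mathcal G'$, to those of $\bar H_k$. Likewise $H_0^\flat(0)\to a$.

Expand $H_0^\flat$ to first order and $H_1^\flat$ to second order. The remainders in $\Theta$ are at most
$$MY\Big\{h^{-1}\mathbb E_x\big[|\Delta_1|R_1^2\big]+\sqrt{d/h}\;\mathbb E_x|R_1|^3\Big\},$$
which is $O(h^{\kappa-1/2})$ in $L^2$. Now use (13), (17) and $\sqrt{d/h}=l^\kappa h^{-(\kappa+1)/2}$. In $L^2$,
$$\Theta=\tfrac a2(f''+V'f')(x_1)-\tfrac12l^\kappa\varkappa b\,w(x_1)+o(1)=-l^{-2}A_sf(x_1)+o(1).$$
This is (16). ∎

### D.3 Proof of Theorem 5.2

Condition (A3) was proved in Appendix C. To identify the variance, we build an approximate solution for Theorem 3.1(ii) from the limiting Poisson equation. A related construction is used for control variates in [18].

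For $s_d\to s$, define $J_d:L^2(\pi_s)\to L^2(\Pi_{s_d})$ by
$$J_df=d^{-1/2}\sum_j\{\tilde f(x_j)-\pi_{s_d}\tilde f\},\qquad\tilde f=f\sqrt{\pi_s/\pi_{s_d}} .$$
Then $\|J_d\|\le1$, and $\|J_df\|$ tends to the standard deviation $[f]_s$ of $f$ under $\pi_s$. If $f$ has polynomial growth, replacing $\tilde f$ by $f$ changes $J_df$ by $o(1)$.

Lemma D.1 is thus convergence of the discrete generators on a core. The Trotter–Kurtz theorem for contractions [11, Theorem 1.6.5] gives, for every $f\in L^2(\pi_s)$ and $r_0<\infty$,
$$\sup_{r\le r_0}\big\|P^{\lfloor rd^{1/\kappa}\rfloor}J_df-J_de^{-rA_s}f\big\|\to0 .$$

Let $B_s=(I-e^{-\tau A_s})/\tau$, read as $A_s$ when $\tau=0$. Use $I-P^m=\sum_{k<m}P^k(I-P)$. For $f\in C_c^\infty$, we obtain
$$d^{-1/2}\Big[P^mU-\frac{d^{1/\kappa}}m(I-P^m)\sum_jf(x_j)\Big]_{\Pi_{s_d}}\longrightarrow D(s,f):=\big[e^{-\tau A_s}\bar g-B_sf\big]_s .\tag{19}$$
This holds for every sequence $s_d\to s$. Consequently $D(\cdot,f)$ is continuous, and the convergence is uniform on $[\phi_0,1]$.

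The function $f_s^*=B_s^{-1}e^{-\tau A_s}\bar g$ lies in the domain of $A_s$. Also $\|B_sf\|\le\|A_sf\|$, and $C_c^\infty$ is a core. Given $\delta_0>0$, compactness therefore provides a step function $s\mapsto f_s\in C_c^\infty$, with finitely many jumps, such that $D(s,f_s)<\delta_0$ for all $s$. The uniform gap gives $[f_s-f_s^*]_s\le M\delta_0$, with $M$ independent of $\delta_0$. Set
$$F_n(x)=\frac{\epsilon d^{1/\kappa}}m\sum_jf_{s_n}(x_j).$$
The prefactor is of order $1/d$. So $|F_n|\le B$ and $[F_n]_n\le B\eta$ for some $B=B(\delta_0)$.

Away from the jumps, Lemma C.1 and (19) bound the $n$th standard deviation in $\delta(F)$ by $\epsilon\sqrt d(\delta_0+o(1))$. At each jump it is $O(\eta)$. By (11), $\limsup\delta(F)\le M\delta_0$, with $M$ independent of $\delta_0$.

Next, $\epsilon d\to(1-\phi_0)\tau/c$ and $\epsilon d^{1+1/\kappa}/m\to(1-\phi_0)/c$. Lemma C.1 and convergence of Riemann sums give
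$$\sigma^2(F)\to\frac{1-\phi_0}c\int_{\phi_0}^1\big\{\tau\pi_s(\bar g^2)+2\pi_s(\bar gf_s)\big\}\,ds .$$
Since $\tau+2\tau/(e^{\tau\lambda}-1)=\tau\coth(\tau\lambda/2)$, replacing $f_s$ by $f_s^*$ turns the right side into (3). This replacement changes it by at most $M\delta_0$. Theorem 3.1(ii) now gives $\limsup|\sigma^2-\sigma_\star^2|\le M\delta_0$, and we let $\delta_0\to0$.

The limit is finite because $A_s\ge\lambda_0$ on centred functions. It is positive because $g$ is not constant. ∎

## References

[1] Andrieu, C., Lee, A., Power, S. & Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**, 4022–4071.

[2] Andrieu, C., Ridgway, J. & Whiteley, N. (2016). Sampling normalizing constants in high dimensions using inhomogeneous diffusions. arXiv:1612.07583.

[3] Bakry, D., Gentil, I. & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

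[4] Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15**, 700–738.

[5] Beskos, A., Crisan, D. & Jasra, A. (2014). On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.* **24**, 1396–1445. Numbering follows arXiv:1103.3965.

[6] Beskos, A., Crisan, D., Jasra, A. & Whiteley, N. (2014). Error bounds and normalising constants for sequential Monte Carlo samplers in high dimensions. *Adv. Appl. Probab.* **46**, 279–306.

[7] Bobkov, S. G. & Houdré, C. (1997). Isoperimetric constants for product probability measures. *Ann. Probab.* **25**, 184–205.

[8] Caracciolo, S., Pelissetto, A. & Sokal, A. D. (1994). A general limitation on Monte Carlo algorithms of the Metropolis type. *Phys. Rev. Lett.* **72**, 179–182.

[9] Christensen, O. F., Roberts, G. O. & Rosenthal, J. S. (2005). Scaling limits for the transient phase of local Metropolis–Hastings algorithms. *J. R. Statist. Soc. B* **67**, 253–268.

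[10] Del Moral, P., Doucet, A. & Jasra, A. (2006). Sequential Monte Carlo samplers. *J. R. Statist. Soc. B* **68**, 411–436.

[11] Ethier, S. N. & Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

[12] Guo, W., Tao, M. & Chen, Y. (2025). Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575.

[13] Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* **78**, 2690–2693.

[14] Jourdain, B., Lelièvre, T. & Miasojedow, B. (2012). Optimal scaling for the transient phase of Metropolis Hastings algorithms: the longtime behavior. arXiv:1212.5517.

[15] Le Fay, Y., Chopin, N. & Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

[16] Lovász, L. & Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4**, 359–412.

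[17] Marion, J., Mathews, J. & Schmidler, S. C. (2023). Finite-sample complexity of sequential Monte Carlo estimators. *Ann. Statist.* **51**, 1357–1375.

[18] Mijatović, A. & Vogrinc, J. (2017). Asymptotic variance for random walk Metropolis chains in high dimensions: logarithmic growth via the Poisson equation. arXiv:1707.08510.

[19] Neal, R. M. (2001). Annealed importance sampling. *Statist. Comput.* **11**, 125–139. See also [13].

[20] Patel, A. R., Campbell, T. & Bouchard-Côté, A. Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430.

[21] Roberts, G. O., Gelman, A. & Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7**, 110–120.

[22] Roberts, G. O. & Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2**, 13–25.

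[23] Roberts, G. O. & Rosenthal, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Statist. Soc. B* **60**, 255–268.

[24] Sivak, D. A. & Crooks, G. E. (2012). Thermodynamic metrics and optimal paths. *Phys. Rev. Lett.* **108**, 190602.

[25] Somma, R. D., Boixo, S., Barnum, H. & Knill, E. (2008). Quantum simulations of classical annealing processes. *Phys. Rev. Lett.* **101**, 130504.
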